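\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\A{\mathcal{A}}
\def\ep{\varepsilon}
\def\ph{\varphi}
\def\om{\omega}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\title{On the ratio of mean widths at which the farthest convex set ceases to be a segment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among the convex sets of $\R^n$ with given mean width and Steiner point, we look for those farthest, in the $L^2$ distance, from a convex set with the same Steiner point and $\lambda$ times that mean width. By a theorem of Harrell and Henrot they are segments when $n=2$ and $\lambda=1$. We show that, for large $n$, the critical ratio up to which they are always segments has the exact order $n\sqrt{\log\log n/\log n}$. The upper bound comes from an example in which a flat triangle is farther than every segment. The matching lower bound comes from a Gaussian covariance inequality for convex functions. In the plane we show that the critical ratio lies between $23/18$ and $3.6$.
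\end{abstract}

\section{Introduction}

Let $C$ be a compact convex set in $\R^n$. Among the convex sets with the same Steiner point and a prescribed mean width, which is the farthest from $C$? Harrell and Henrot \cite{HH} studied this question in the plane, for sets of equal perimeter. Their answer, both for the Hausdorff distance and for the $L^2$ distance of McClure and Vitale \cite{MV}, is a line segment, or \emph{needle}. We ask how far this conclusion extends when the dimension grows and the mean widths are allowed to differ.

For the Hausdorff distance a needle is always among the farthest sets (Remark \ref{rH}). For the $L^2$ distance there is a limit. Let $\Lambda_n$ be the largest number such that the farthest sets are all needles whenever the mean width of $C$ is less than $\Lambda_n$ times the prescribed one. We prove that, for all sufficiently large $n$,
\begin{equation}\label{main}
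c_1\,n\sqrt{\frac{\log\log n}{\log n}}\ \le\ \Lambda_n\ \le\ c_2\,n\sqrt{\frac{\log\log n}{\log n}}\,,
\end{equation}
where $c_1,c_2>0$ are absolute constants. The set $C$ giving the upper bound is the Minkowski sum of a cube and of the convex hull of a ball and two points. Its farthest needle can be moved still farther away by bending it into a flat triangle. The gain comes from the small translation needed to restore the Steiner point.

The problem is a competition between two terms. Needles have the support functions of largest $L^2$ norm, but another set may be less correlated with $C$. For symmetric sets the first fact follows from the $S$-inequality of Lata{\l}a and Oleszkiewicz \cite{LO}; we prove a stable version without symmetry. On the second term, the basic result is Hu's covariance inequality \cite{Hu}, of which De, Nadimpalli and Servedio \cite{DNS} gave a quantitative form for even functions. We need a refinement of a different kind, adapted to sets close to a needle, and our example shows that the logarithmic loss in it is of the right order. Related problems for plane convex sets are treated in \cite{LN,FFZ}. We know of no earlier upper bound for $\Lambda_n$, nor of a lower bound tending to infinity.

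Section \ref{s2} sets up the notation and proves the two estimates, the principal one being in Subsection \ref{s23}. In Section \ref{s3} we deduce the lower bound in \eqref{main} and construct the example. We end with the plane, where we obtain $23/18\le\Lambda_2\le3.6$ but not the exact value.

\section{Notation and preliminary results}\label{s2}
\subsection{Notation}

The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless otherwise stated. Until Subsection \ref{plane} we take $n\ge3$. Points of $\R\times\R^{n-1}$ are written $(t,y)$, and $G=(g,Y)$ is a standard Gaussian vector. Expectations and covariances of functions on $\R^n$ are taken at $G$. We put
\[
\xi=|g|,\qquad m=\E\xi=\sqrt{2/\pi},\qquad Q(a)=\P(\xi>|a|),\qquad \Pi(a)=\E(\xi-|a|)_+,
\]
and $\gamma(t)=me^{-t^2/2}$ is the density of $\xi$. Recall that $\Pi(a)\le\min(m,1/|a|)\,Q(a)$.

A compact convex set $K$ has support function $h_K(x)=\max_{z\in K}z\cdot x$. Its Steiner point is $\E[Gh_K]=\E\nabla h_K\in K$, and its mean width is proportional to $\E h_K$. We work in the class
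\[
\A_n=\{K\subset\R^n \text{ compact and convex}:\ \E\nabla h_K=0,\ \E h_K=m\},
\]
whose needles are the segments $\Sigma_\nu=[-\nu,\nu]$, $|\nu|=1$. Up to a dilation, $\A_2$ is the class of \cite{HH}. By homogeneity, the $L^2$ distance of support functions on the sphere is a fixed multiple of $d_2(K,K')=(\E(h_K-h_{K'})^2)^{1/2}$. For $K,C\in\A_n$ set
\[
D(K)=1-\E h_K^2,\qquad \eta(C)=\min_{|\nu|=1}\Cov(h_C,|\nu\cdot G|).
\]
Expanding the squares, we find for $\lambda>0$
\begin{equation}\label{basic}
d_2(K,\lambda C)^2-\max_\nu d_2(\Sigma_\nu,\lambda C)^2
=2\lambda\big(\eta(C)-\Cov(h_C,h_K)\big)-D(K).
\end{equation}
Averaging over $\nu$ and using $(\E|G|)^2\ge n-1$ gives
\begin{equation}\label{eta}
\eta(C)\le m^2\Big(\frac{n}{(\E|G|)^2}-1\Big)\le\frac1n .
\end{equation}

Let $Y'$ be an independent copy of $Y$. For $0\le\rho\le1$ put $\sigma=\sqrt{1-\rho^2}$ and $Z_\rho=\rho Y+\sigma Y'$. The classical interpolation formula says that the first two derivatives of $\rho\mapsto\E[F(Y)H(Z_\rho)]$ are
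\begin{equation}\label{interp}
\E[\nabla F(Y)\cdot\nabla H(Z_\rho)]\quad\text{and}\quad\E[\nabla^2F(Y):\nabla^2H(Z_\rho)],
\end{equation}
where $A:B=\operatorname{tr}AB$. If $F$ and $H$ are convex, this function of $\rho$ is therefore convex. In particular one has Hu's inequality \cite{Hu}: for convex Lipschitz functions of a standard Gaussian vector,
\begin{equation}\label{hu}
\Cov(F,H)\ge\E\nabla F\cdot\E\nabla H .
\end{equation}

\subsection{Sets close to a needle}\label{s22}

Let $K\in\A_n$ and $h=h_K$. For a unit vector $\nu$ define
\[
\ep(\nu)=1-\tfrac12\big(h(\nu)+h(-\nu)\big),\qquad J(\nu)=\E\big[|\nu\cdot G|\,h\big].
\]
Take $\nu$ as the $t$-axis, let $x^\pm\in K$ be support points in the directions $\pm\nu$, and put
\[
\ph_\pm(t,y)=h(\pm t,y)-x^\pm\cdot(\pm t,y)\qquad(t\ge0).
\]
These functions are nonnegative, convex, homogeneous of degree one and nonincreasing in $t$. Let $\delta_\pm=\E\ph_\pm(\xi,Y)$ and $a_\pm=\E[\xi\ph_\pm(\xi,Y)]$. Chebyshev's inequality for monotone functions gives $0\le a_\pm\le m\delta_\pm$. The conditions $\E h=m$ and $\E[gh]=0$ read
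\begin{equation}\label{delta}
\delta_++\delta_-=2m\ep(\nu),\qquad J(\nu)=h(\nu)+a_+=h(-\nu)+a_- .
\end{equation}
Hence $\ep(\nu)\ge0$, with equality only if $K$ is a needle, and
\begin{equation}\label{mcm}
h(\nu)\le J(\nu)\le1-(1-m^2)\ep(\nu).
\end{equation}
This contains McMullen's theorem \cite{McM} that $K$ lies in the unit ball.

\begin{proposition}\label{stab}
If $\nu$ maximizes $J$, then $D(K)\gtrsim\ep(\nu)$. In particular $D(K)>0$ unless $K$ is a needle.
\end{proposition}

\begin{proof}
Let $R\le1$ be the maximum of $h$ on the unit sphere. By \eqref{mcm}, $(1-m^2)\ep(\nu)\le1-J(\nu)\le1-R$. It suffices to show $D(K)\gtrsim1-R$. We compare two heat flows, in the manner of Hajek \cite{Haj}.

Put $u(x)=\E h(x+G)$ and $U(a)=\E|a+g|$. Both are convex, with minimum $m$ at the origin. Define $\alpha(x)\ge0$ by $U(\alpha(x))=u(x)$. We claim that
\begin{equation}\label{grad}
|\nabla u|^2\le R\,U'(\alpha)^2 .
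\end{equation}
Write $\nabla u(x)=RU'(a)w$ with $a\ge0$ and $|w|=1$. Let $\Phi$ be the normal distribution function, so that $U'=2\Phi-1$. If $0\le F\le1$ is not a.e.\ constant, the function $x\mapsto\Phi^{-1}(\E F(x+G))$ is $1$-Lipschitz \cite{BL}. With $F=(1+\partial_wh/R)/2$ this gives $\partial_wu(x-rw)\ge RU'(a-r)$ for $r\ge0$. Integrating over $[0,a]$, we obtain
\[
U(\alpha(x))-m=u(x)-m\ge R\,(U(a)-m).
\]
On $[0,\infty)$, $U'^2$ is an increasing concave function of $U-m$ vanishing at $0$, since $d(U'^2)/dU=2U''$ decreases. This proves \eqref{grad}.

Define $W$ on $[m,\infty)$ by $W(U(a))=1+a^2$. Then $W''(U(a))=2(U'-aU'')/U'^3$ is positive and has positive finite limits at $0$ and $\infty$, so $W''\asymp1$. Let $V(\tau,x)=\tau W(u(x/\sqrt\tau))$. Homogeneity gives $\Delta u=u-x\cdot\nabla u$ and $U''=U-aU'$, whence
\[
(\partial_\tau-\tfrac12\Delta)V=\tfrac12W''(u)\big(U'(\alpha)^2-|\nabla u|^2\big)\gtrsim(1-R)|\nabla u|^2,
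\]
the functions on the right being evaluated at $x/\sqrt\tau$. Take the expectation at $x=\sqrt{1-\tau}\,G$ and integrate over $0<\tau<1$. The left side gives $V(1,0)-\E V(0+,G)=D(K)$, and $|\nabla u|^2$ gives $\Var h$. Thus $D(K)\gtrsim(1-R)\Var h$. Since $D(K)+\Var h=1-m^2$, the result follows.
\end{proof}

\subsection{A covariance inequality}\label{s23}

In this subsection $\ph$ is one of the functions $\ph_\pm$, for a set $K$ whose support function is smooth outside the origin. The function $f$ on $\R^n$ is convex, $1$-Lipschitz and smooth, with bounded derivatives of all positive orders, and $\E\nabla f=0$. Since $\nabla^2\ph$ is homogeneous of degree $-1$, these assumptions justify the differentiations below. From now until the end of the subsection, $\nabla$ and $\Delta$ act on $y$ only. Put
\[
q(y)=\E\ph(\xi,y),\qquad\delta=\E q(Y),\qquad v=\E\nabla q(Y).
\]

\begin{theorem}\label{cov}
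Let $s$ exceed a suitable absolute constant, and let $\eta\ge\max\{\Cov(f,|g|),e^{-s^2}\}$. Then
\[
\E\big[f(\xi,Y)\,(\ph(\xi,Y)-v\cdot Y)\big]\ \ge\ \delta\,\E f-O\Big(\frac{s\,\delta\eta}{\sqrt{\log s}}\Big).
\]
\end{theorem}

We may assume $\delta>0$. Write $T=\sqrt{\log s}$ and $\kappa=s\delta\eta$, and let $\|\cdot\|$ be the Gaussian $L^{s^2}$ norm. The quantity to be estimated is $X(1)$, where
\[
X(\rho)=\E\big[f(\xi,Y)\,(\ph(\xi,Z_\rho)-v\cdot Z_\rho)\big].
\]
By \eqref{interp}, $X$ is convex. The proof uses four lemmas. The first two are elementary. The third bounds averages of $X'$ from below and already yields the error $O(\kappa)$. The fourth controls $f_{tt}$ where $\ph$ is large, and a second application of the third then gains the factor $T$.

\begin{lemma}\label{l1}
For every function $W\ge0$ of $y$,
\[
\int_\R\E[f_{tt}(a,Y)W(Y)]\,Q(a)\,da\lesssim\eta\|W\|.
\]
Moreover $X(0)\ge\delta\,\E f-O(\delta\eta)$.
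\end{lemma}

\begin{proof}
Let $F(t)=\E f(t,Y)$. Taylor's formula at $0$ gives
\[
\Cov(f,|g|)=\frac12\int_\R F''(Q-m\Pi)\ge\frac{1-m^2}2\int_\R F''Q .
\]
So $M(y)=\int f_{tt}(a,y)Q(a)\,da$ satisfies $\E M\lesssim\eta$, and also $0\le M\le2$. H\"older's inequality gives $\E[MW]\lesssim\eta^{1-1/s^2}\|W\|\lesssim\eta\|W\|$.

Next, $\E F'(g)=0$ implies $|F'(0)|\le\int F''Q\lesssim\eta$, and $\E f-F(0)=\frac12\int F''\Pi\lesssim\eta$. By convexity $F(t)\ge\E f-O(\eta)(1+t)$ for $t\ge0$. It remains to note that $X(0)=\E[F(\xi)\ph(\xi,Y')]$ and $\E[\xi\ph(\xi,Y')]\le m\delta$.
\end{proof}

\begin{lemma}\label{l2}
The function $q$ has the following properties.
\begin{enumerate}
\item[(a)] $q(\rho y)/\rho=\E\ph(\xi/\rho,y)$ is nondecreasing in $\rho>0$. For $B\ge1$ it is at most $\ph(B,y)+O(\rho B)\,q(y)$. Also $q(y)\asymp\int_0^2\ph(t,y)\,dt$.
\item[(b)] $q(\rho y)\le\rho^2q(y)$ for $\rho\ge1$, and $\sqrt q$ is subadditive.
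\item[(c)] $v\cdot y\le q(y)+\delta$.
\item[(d)] $\|q(\rho Y)\|\lesssim\delta(1+\rho s)^2$ for $\rho>0$, and $\|v\cdot Y\|\lesssim s\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $\xi/\rho$ is $\rho\gamma(\rho t)$. It is at most $\rho$, and at most $\rho\gamma(t)$ when $\rho\ge1$. Together with the homogeneity and monotonicity of $\ph$, this gives (a) and the first part of (b). By convexity we then have $q(y+y')\le q(y)/c+q(y')/(1-c)$ for $0<c<1$, and optimizing in $c$ completes (b).

By (b), $y\cdot\nabla q(y)\le2q(y)$. So (c) follows on averaging $q(y)\ge q(Y)+\nabla q(Y)\cdot(y-Y)$.

The convex set $\{q\le4\delta\}$ has Gaussian measure at least $3/4$, so it contains the centred ball of radius $1/2$. Its gauge $\chi$ is thus $2$-Lipschitz with median at most $1$. By Gaussian concentration its $L^p$ norm is $O(\sqrt p)$ for $p\ge1$. Now (d) follows from $q\le4\delta\max(1,\chi)^2$ and $v=\E[Yq(Y)]$.
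\end{proof}

For $0<\rho_1\le\rho_2\le\frac12$ define
\[
N=\log\Big(1+\frac{\rho_2}{\rho_1}\Big),\qquad
\om(\rho)=\frac1{N^2}\Big(\log_+\frac{\rho_2+\rho_1}{\rho+\rho_1}\Big)^2 .
\]
The function $\om$ is convex, $\om(0)=1$, $\rho\om''$ is a probability density on $[0,\rho_2]$, and $\int\om''\le3/\rho_1$. For a function $A$ of $\rho$ write
\begin{equation}\label{avg}
[A]_\om=\int_0^1\om''\,\big(A-A(0)\big)=-\int_0^1\om'A'=A'(0)+\int_0^1\om A''.
\end{equation}
Since $X$ is convex, $X(1)-X(0)\ge[X]_\om$.

Let $\zeta$ be uniform on $[0,2m]$ and independent of the other variables. For $a\ge0$ put $\theta(a)=\E(\zeta-a)_+/\Pi(a)$. Then $\theta(0)=1$, $\theta'$ is bounded, and $\theta=0$ beyond $2m<2$. Also $\theta\le1$. Indeed, on $[0,2m]$ the function $\Pi(a)-\E(\zeta-a)_+$ vanishes with its derivative at $0$, is first convex and then concave, and is positive at $2m$. Define
\[
r(t,y)=\int_0^\infty(1-\theta(a))\,(t-a)_+\,f_{tt}(a,y)\,da\ \ge0 .
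\]
By Lemma \ref{l1}, $\E[r(\xi,Y)W(Y)]\lesssim\eta\|W\|$ for all $W\ge0$.

\begin{lemma}\label{l3}
With $p(y)=q(2\rho_2y)/(2\rho_2)$,
\begin{align*}
[X]_\om\ge{}&\int_0^1\rho\om''(\rho)\,\E\big[r(\xi,Y)\,(\ph(\xi/\rho,Y)-v\cdot Y)\big]\,d\rho\\
&-O(N^{-2})\int_0^2\E[f_{tt}(a,Y)p(Y)]\,da-O(\delta\eta/\rho_1).
\end{align*}
\end{lemma}

\begin{proof}
Let $f^\flat=f-r$. By Taylor's formula and the choice of $\theta$, we have $\E f^\flat(\xi,y)=\E f(\zeta,y)$. Hence $X=X_1+X_2+X_3$, where
\begin{align*}
X_1(\rho)&=\E\big[f(\zeta,Y)(q(Z_\rho)-v\cdot Z_\rho)\big],\\
X_2(\rho)&=\E\Cov_\xi\big(f^\flat(\xi,Y),\ph(\xi,Z_\rho)\big),\\
X_3(\rho)&=\E\big[r(\xi,Y)(\ph(\xi,Z_\rho)-v\cdot Z_\rho)\big],
\end{align*}
and $\Cov_\xi$ is the covariance in $\xi$ alone.

Jensen's inequality in $Y'$ gives $X_3(\rho)\ge\rho\,\E[r(\xi,Y)(\ph(\xi/\rho,Y)-v\cdot Y)]$. As $r$ increases and $\ph$ decreases in $t$, we have $X_3(0)\le\delta\,\E r(\xi,Y)\lesssim\delta\eta$. So $[X_3]_\om$ is bounded below by the first and last terms of the statement.

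For $X_2$ we use Hoeffding's identity
\[
\Cov(A(\xi),B(\xi))=\iint H(a,t)A'(a)B'(t)\,da\,dt,\qquad H(a,t)=\Cov(1_{\xi>a},1_{\xi>t})\ge0.
\]
Since $f^\flat_t(t,y)=\theta(t)f_t(t,y)-\int_0^t\theta'(a)f_t(a,y)\,da$, formula \eqref{interp} gives
\[
X_2'(\rho)=\int_0^{2m}\!\!\int_0^\infty k(a,t)\,\E[\nabla f_t(a,Y)\cdot\nabla\ph_t(t,Z_\rho)]\,dt\,da,
\]
where $k(a,t)=\theta(a)H(a,t)-\theta'(a)\int_a^\infty H(a',t)\,da'$. We have $H(a,t)\le\min(Q(t),1-Q(t))$ and $\int_0^\infty H(a',t)\,da'=\gamma(t)-mQ(t)$. Therefore $|k(a,t)|\lesssim\min(t,1)\gamma(t)$.

On the other hand $X_1'(0)=0$, and
\[
X_1''(\rho)=\frac1{2m}\int_0^{2m}\!\!\int_0^\infty\gamma(t)\,\E[\nabla^2f(a,Y):\nabla^2\ph(t,Z_\rho)]\,dt\,da.
\]
Convexity in $(t,y)$ implies the matrix inequality $\nabla f_t\otimes\nabla f_t\le f_{tt}\nabla^2f$, and likewise for $\ph$. Thus $(\nabla f_t\cdot\nabla\ph_t)^2\le f_{tt}\,\ph_{tt}\,(\nabla^2f:\nabla^2\ph)$. On $[0,\rho_2)$ we have $\om'^2/\om=4N^{-2}(\rho+\rho_1)^{-2}$, so the inequality of the means yields
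\begin{equation}\label{amgm}
|\om'X_2'|\le\om X_1''+\frac{O(1)}{N^2(\rho+\rho_1)^2}\int_0^2\E[f_{tt}(a,Y)I(Z_\rho)]\,da,
\end{equation}
where $I(z)=\int_0^\infty\min(t,1)^2\ph_{tt}(t,z)\,dt$.

Since $-\ph_t(t,z)\ge\int_t^\infty\ph_{tt}$, we have
\[
\tfrac12q(2z)-q(z)=\E[\ph(\xi/2,z)-\ph(\xi,z)]\ge\int_0^\infty\ph_{tt}(t,z)\,\E[\tfrac12\xi1_{\xi\le t}]\,dt\gtrsim I(z).
\]
Bounding $q(2z)$ by Lemma \ref{l2}(b) and $q(z)$ by Jensen's inequality, we get
\[
\E I(\rho y+\sigma Y')\lesssim\big(q(2\rho y)-2q(\rho y)\big)+\sqrt{\delta\,q(2\rho y)}+\delta .
\]
Integrate this against $(\rho+\rho_1)^{-2}d\rho$ over $[0,\rho_2]$. In the first term replace the weight by $\rho^{-2}$. The integral then telescopes, and is at most $2\int_{\rho_2}^{2\rho_2}q(\rho y)\rho^{-2}d\rho\lesssim p(y)$. The second term contributes $O(\sqrt{\delta p(y)/\rho_1})$, because $q(2\rho y)\le2\rho\,p(y)$. The total is $O(p(y)+\delta/\rho_1)$.

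By \eqref{avg}, $[X_1+X_2]_\om\ge\int(\om X_1''-|\om'X_2'|)$. Now \eqref{amgm} and Lemma \ref{l1} finish the proof.
\end{proof}

Let $\om_0$ be the weight with $\rho_1=\rho_2=1/s$. In this case $\|p\|\lesssim s\delta$ by Lemma \ref{l2}(d). Dropping $\ph\ge0$ from the first term in Lemma \ref{l3}, we obtain
\begin{equation}\label{crude}
[X]_{\om_0}\ge-O(\kappa).
\end{equation}

\begin{lemma}\label{l4}
If $X(1)\le X(0)$, then for $0<a\le T$
\[
\int_0^2\!\!\int_\R(a-|t'-t|)_+\,\E[f_{tt}(t',Y)\,\ph(t,Y)]\,dt'\,dt\lesssim\kappa\,e^{6Ta}.
\]
\end{lemma}

\begin{proof}
Let $\beta(\rho)=1-\rho-\om_0(\rho)$, so that $0\le\beta\le\sigma^2$. For $a\in\R$ put
\[
u(a)=\int_0^2\!\!\int_0^1\beta(\rho)\,\E[\nabla^2f(t+a,Y):\nabla^2\ph(t,Z_\rho)]\,d\rho\,dt\ \ge0.
\]
We shall show that $u$ is almost logarithmically convex, and hence cannot grow fast. By \eqref{avg},
\begin{equation}\label{beta}
\int_0^1\beta A''=A(1)-A(0)-[A]_{\om_0}.
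\end{equation}
Taking $A=X$ and using \eqref{crude}, we see that $u(0)\lesssim\int\beta X''\lesssim\kappa$.

Write $\ph^\rho(t,y)=\E\ph(t,\rho y+\sigma Y')$ and $\psi=\ph^0+[\ph^\rho]_{\om_0}$. Then \eqref{beta} also gives
\begin{equation}\label{u2}
u''(a)=\int_0^2\E\big[f_{tt}(t+a,Y)\,(\ph-\psi)(t,Y)\big]\,dt.
\end{equation}
By Lemma \ref{l2}, $\int_0^2|\psi(t,y)|\,dt\lesssim s\,(q(y/s)+\delta)$, which has norm $O(s\delta)$, while $\|q\|\lesssim s^2\delta$. Moreover $e^{-a^2}\lesssim Q(t+a)$ for $0\le t\le2$. So Lemma \ref{l1} gives
\begin{equation}\label{psi}
\int_\R e^{-a^2}\!\int_0^2\E\big[f_{tt}(t+a,Y)|\psi(t,Y)|\big]dt\,da\lesssim\kappa,\qquad
\int_\R e^{-a^2}|u''|\,da\lesssim s\kappa .
\end{equation}

Next write $Y=\rho Z_\rho+\sigma W$, with $W$ standard Gaussian and independent of $Z_\rho$, and let $H=\nabla^2\ph(t,Z_\rho)$. Integration by parts in $W$ gives
\begin{align*}
\E[\nabla^2f_t:H]&=\sigma^{-1}\E[\nabla f_t\cdot HW],\\
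\E[\nabla^2f_{tt}:H]&=\sigma^{-2}\E[f_{tt}\,(W\cdot HW-\operatorname{tr}H)].
\end{align*}
By convexity, $(\nabla f_t\cdot HW)^2\le(\nabla^2f:H)\,f_{tt}\,(W\cdot HW)$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{ode}
u'^2\le u\,(u''+j),\qquad u''+j\ge0,
\end{equation}
where
\[
j(a)=\int_0^2\!\!\int_0^1\beta\sigma^{-2}\,\E[f_{tt}(t+a,Y)\,\Delta\ph(t,Z_\rho)]\,d\rho\,dt\ \ge0 .
\]
To estimate $j$, note that $\int_0^2\Delta\ph\,dt\lesssim\Delta q$. By convexity and Lemma \ref{l2}(b),
\[
\E\Delta q(\rho y+\sigma Y')=\frac{\E[Y'\cdot\nabla q(\rho y+\sigma Y')]}{\sigma}
\le\frac{\E q(\rho y+(\sigma+s)Y')}{\sigma s}\lesssim\frac{q(y)+s^2\delta}{\sigma s}.
\]
The integral of this over $\rho$ has norm $O(s\delta)$, and Lemma \ref{l1} applies again. In summary, there is $\kappa_1\asymp\kappa$ with
\[
u(0)\le\kappa_1,\qquad\int e^{-a^2}j\le\kappa_1,\qquad\int e^{-a^2}|u''|\le s\kappa_1 .
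\]
Since $u(-1)\ge0$, these imply $u'(0)\lesssim s\kappa_1$. As $e^{T^2}=s$, it follows that
\begin{equation}\label{apriori}
u(T)\lesssim Ts^2\kappa_1 .
\end{equation}

Let $\ell=\log(1+u/\kappa_1)$. By \eqref{ode}, $\ell''\ge-je^{-\ell}/\kappa_1$. Hence $\ell'$ decreases by at most $1$ along any interval on which $\ell(a)\ge a^2$. We claim that $\ell(a)\le\log2+4Ta$ on $[0,T]$. If not, there is $a_0\in[0,T)$ at which equality holds and $\ell'(a_0)\ge4T$. To the right of $a_0$, as long as $a\le T$ and $\ell(a)\ge a^2$, we have $\ell'\ge3T$, and so $\ell(a)\ge\log2+3Ta>a^2$. This therefore persists up to $T$. Then $u(T)\ge s^3\kappa_1$, contrary to \eqref{apriori} for large $s$.

The same argument applies on $[-T,0]$. Thus, for $0<a\le T$,
\[
\int_\R(a-|a'|)_+\,u''(a')\,da'=u(a)+u(-a)-2u(0)\le4\kappa_1e^{4Ta}.
\]
Insert \eqref{u2}. By \eqref{psi} the part containing $\psi$ is $O(ae^{a^2}\kappa)$, and $ae^{a^2}\le e^{2Ta}$. The lemma follows.
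\end{proof}

\begin{proof}[Proof of Theorem \ref{cov}]
By Lemma \ref{l1} it suffices to prove $X(1)-X(0)\ge-O(\kappa/T)$, so we may assume $X(1)\le X(0)$. Let $b=T/120$, which is at least $2$ for large $s$. Lemma \ref{l4} with $a=1/T$ and with $a=2b$ gives, respectively,
\begin{equation}\label{two}
\int_0^2\E[f_{tt}(t,Y)\ph(2,Y)]\,dt\lesssim T^2\kappa,\qquad
\int_0^b\E[f_{tt}(t,Y)q(Y)]\,dt\lesssim s^{1/10}\kappa .
\end{equation}
Apply Lemma \ref{l3} with $\rho_1=s^{-1/2}$ and $\rho_2=s^{-1/4}$, so that $N\ge T^2/4$. Its last term is $O(s^{-1/2}\kappa)$. By Lemma \ref{l2}(a), $p(y)\le\ph(2,y)+O(s^{-1/4})q(y)$, so \eqref{two} shows that its second term is $O(\kappa/T^2)$. We split the first term according to the size of $\xi$.

Suppose $\xi\le b$, and put $z=s^{-3/4}$. Parts (c) and (a) of Lemma \ref{l2} give
\[
v\cdot y\le\frac{q(zy)+\delta}z\le\ph(\xi/\rho,y)+O(zb/\rho)\,q(y)+\delta/z .
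\]
We have $\E[r(\xi,y)1_{\xi\le b}]\le\int_0^bf_{tt}(a,y)\,da$ and $\int\om''\lesssim s^{1/2}$. By \eqref{two}, this part is at least $-O(bs^{-1/4+1/10}+s^{-1/4})\,\kappa$.

For $\xi>b$ we use only $\ph\ge0$, together with
\[
\E[(\xi-a)_+1_{\xi>b}]\lesssim Q(a)/b\qquad(a\ge0).
\]
For $a\ge b/2$ this follows from $\Pi(a)\le Q(a)/a$. For $a\le b/2$ the left side is at most $\gamma(b)\lesssim Q(b/2)/b$. Lemmas \ref{l1} and \ref{l2}(d) now give $\E[r(\xi,Y)1_{\xi>b}|v\cdot Y|]\lesssim\kappa/b$.

Altogether, $X(1)-X(0)\ge[X]_\om\ge-O(\kappa/T)$.
\end{proof}

\section{The farthest convex set}\label{s3}
\subsection{The critical ratio}

By the Blaschke selection theorem $\A_n$ is compact, so it contains a set farthest from $\lambda C$ for every $C\in\A_n$ and $\lambda>0$. Put
\[
L_n=\sqrt{\log n/\log\log n}.
\]
The precise form of \eqref{main} is as follows.

\begin{theorem}\label{thm}
There are absolute constants $c_1,c_2>0$ such that the following statements hold for the distance $d_2$ and all sufficiently large $n$.
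\begin{enumerate}
\item[(i)] If $C\in\A_n$ and $0<\lambda\le c_1n/L_n$, every set of $\A_n$ farthest from $\lambda C$ is a needle.
\item[(ii)] There is $C\in\A_n$ such that, for every $\lambda\ge c_2n/L_n$, some triangle of $\A_n$ is strictly farther from $\lambda C$ than every needle.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rH}\rm
Part (ii) has no analogue for the Hausdorff distance $\max_{|\nu|=1}|h_K(\nu)-\lambda h_C(\nu)|$. Indeed $0\le h_K(\nu)\le1$ on $\A_n$, and for each $\nu$ both values are attained by needles.
\end{remark}

\subsection{The farthest convex set below the critical ratio}

\begin{proof}[Proof of Theorem \ref{thm}(i)]
By \eqref{basic} and Proposition \ref{stab}, it is enough to show that
\begin{equation}\label{goal}
\eta(C)-\Cov(h_C,h_K)\lesssim\frac{L_n}n\,D(K)\qquad(K,C\in\A_n).
\end{equation}
Both sides are continuous in $K$, so we may assume that $h=h_K$ is smooth outside the origin. Take as $t$-axis a maximizer $\nu$ of $J$, and put $\ep=\ep(\nu)$ and $\eta_1=\Cov(h_C,|g|)$. By \eqref{hu}, $\eta_1\ge0$.

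Stationarity of $J$ means that $\E[\operatorname{sign}(g)\,Yh]=0$, that is, $\E[\operatorname{sign}(g)\nabla_yh]=0$. Since also $\E\nabla_yh=0$, both vectors $\E\nabla_yh(\pm\xi,Y)$ vanish. With $v_\pm=\E\nabla_y\ph_\pm(\xi,Y)$, this says that
\[
h(\pm t,y)=h(\pm\nu)\,t+\ph_\pm(t,y)-v_\pm\cdot y\qquad(t\ge0).
\]
As a function of $G$, the first term is $(1-\ep)|g|$ plus a multiple of $g$.

Let $f(x)=\E h_C(x+\tau G)$ with $\tau>0$. By homogeneity $\E\nabla f=\E\nabla h_C=0$. Apply Theorem \ref{cov} with $s=\sqrt{\log n}$ to the two pairs $f(\pm t,y)$, $\ph_\pm$, and let $\tau\to0$. In view of \eqref{delta} we get
\[
\E[h_Ch]\ge(1-\ep)(m^2+\eta_1)+m^2\ep-O(\ep L_n)\max(\eta_1,1/n).
\]
So, for an absolute constant $c_3$,
\[
\Cov(h_C,h)\ge(1-c_3\ep L_n)\,\eta_1-c_3\ep L_n/n .
\]
If $c_3\ep L_n\le1$, then $\eta_1\ge\eta(C)$ and \eqref{eta} show that the left side of \eqref{goal} is at most $2c_3\ep L_n/n$. Otherwise \eqref{eta} and \eqref{hu} show that it is at most $1/n\le c_3\ep L_n/n$. Finally $\ep\lesssim D(K)$ by Proposition \ref{stab}.
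\end{proof}

\subsection{A triangle farther than every needle}

\begin{proof}[Proof of Theorem \ref{thm}(ii)]
Write $y=(y_1,z)\in\R\times\R^{n-2}$ and $Y=(Y_1,Z)$. For a large number $s$ put
\[
b=2\sqrt{\log s},\qquad\beta=b/s,\qquad\delta=e^{-s^2/2}.
\]
We choose $s$ so that $b\delta/s=c_0/n$, where $c_0$ is a small absolute constant fixed below. Then $s\sim\sqrt{2\log n}$ and $\delta\asymp c_0L_n/n$. Define
\[
f_0=\frac{|y_1|+\sum_i|z_i|}{n-1},\qquad S=\frac{s|z|}{\sqrt n},\qquad k=(y_1+\beta|t|-S)_+,\qquad f_1=S+k.
\]
Here $f_0$ is the support function of a cube in the hyperplane $t=0$. The function $f_1=\max(S,y_1+\beta|t|)$ is that of the convex hull of a ball in the $z$-space and the two points $(\pm\beta,1,0)$. The Steiner point of this hull is $(0,p,0)$, with $p=\P(k>0)$. Hence
\[
f=f_0+(f_1-py_1)/s=\mu\,h_C
\]
for some $C\in\A_n$, where $\mu=\E f/m\asymp1$.

\smallskip\noindent\emph{Step 1: tail estimates.} We claim that
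\begin{equation}\label{tails}
p\gtrsim s\delta,\qquad\E[|g|k]\lesssim b\delta,\qquad\E[Y_1^2\,k(0,Y)]\lesssim\delta .
\end{equation}
The event $|S-s|>1/s$ has probability at most $e^{-\sqrt n}$ for large $n$, and contributes $o(\delta)$ to each expectation. Condition on a value of $S$ with $|S-s|\le1/s$. The variable $w=Y_1+\beta g$ has variance $1+\beta^2$, and
\[
\exp\Big(-\frac{S^2}{2(1+\beta^2)}\Big)\asymp e^{-s^2/2+b^2/2}=s^2\delta .
\]
The usual Gaussian tail bounds give $\P(w>S)\asymp s\delta$, $\E(w-S)_+\asymp\delta$ and $\E[w(w-S)_+]\asymp s\delta$. The first claim follows from $k\ge(w-S)_+$. The second follows from $k\le\sum_\pm(Y_1\pm\beta g-S)_+$ and $\E[\,|g|\mid w]\le1+\beta|w|$. The third is the bound $\E[Y_1^2(Y_1-S)_+]\lesssim e^{-S^2/2}$.

\smallskip\noindent\emph{Step 2: the needle on the $t$-axis is a farthest needle.} Let $\nu=(c,\nu')$ be a unit vector with $c\ge0$. Since $f_1$ is even in $t$, in $\Cov(f_1,|\nu\cdot G|)$ we may replace $|\nu\cdot G|$ by its even part in $g$. This is $c|g|+\chi$, where $\chi=(|\nu'\cdot Y|-c|g|)_+$ has mean $m(1-c)$.

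The average of $\chi$ over $g$ is an even convex function of $Y$, so $\Cov(f_1(0,Y),\chi)\ge0$ by \eqref{hu}. As $0\le f_1-f_1(0,\cdot)\le k$, it follows that $\Cov(f_1,\chi)\ge-m(1-c)\E k$. Since $\Cov(f_1,|g|)=\E[|g|k]-m\E k$, we obtain
\[
\Cov(f_1,|\nu\cdot G|)-\Cov(f_1,|g|)\ge-(1-c)\,\E[|g|k]\ge-(1-c)\,O(c_0s/n).
\]
The absolute values of two standard Gaussian variables with correlation $\rho$ have covariance $m^2(\sqrt{1-\rho^2}+\rho\arcsin\rho-1)\ge\rho^2/\pi$. Therefore
\[
\Cov(f_0,|\nu\cdot G|)-\Cov(f_0,|g|)\ge\frac{1-c^2}{\pi(n-1)}\ge\frac{1-c}{\pi n}.
\]
For $c_0$ small enough we conclude that $\eta(C)=\Cov(h_C,|g|)$.

\smallskip\noindent\emph{Step 3: bending the needle.} The triangle with vertices $(\pm1,0,0)$ and $(0,a,0)$, $a>0$, has support function $|t|+(ay_1-|t|)_+$. Let $K_a\in\A_n$ be obtained from it by a translation and a dilation. We let $a\to0$ with $n$ fixed. For every Lipschitz function $F$,
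\[
\E[F(G)\,(aY_1-|g|)_+]=\tfrac12ma^2\,\E[F(0,Y)(Y_1)_+^2]+o(a^2).
\]
Thus the dilation factor is $1-a^2/4+o(a^2)$, and the translation is of order $a^2$. Since $\E(aY_1-|g|)_+^2=o(a^2)$ and $f$ is orthogonal to linear functions,
\[
D(K_a)=\tfrac12a^2+o(a^2),\qquad\E[f|g|]-\E[fh_{K_a}]=\tfrac14a^2\,\Gamma(f)+o(a^2),
\]
where $\Gamma(F)=\E[F|g|]-2m\,\E[F(0,Y)(Y_1)_+^2]$. By Step 2, the quantity \eqref{basic} for $K=K_a$ equals
\[
\tfrac12a^2\big(\lambda\Gamma(f)/\mu-1\big)+o(a^2).
\]
The functional $\Gamma$ vanishes on functions of $z$ alone. Moreover $\Gamma(|y_1|)=-m^2$, $\Gamma(y_1)=-2m^2$, and $\Gamma(k)\ge-O(\delta)$ by \eqref{tails}. Hence, for large $n$,
\[
\Gamma(f)\ge\frac{2m^2p-O(\delta)}s-\frac{m^2}{n-1}\gtrsim\delta\asymp\frac{L_n}n .
\]
For every $\lambda>\mu/\Gamma(f)$ and all small $a$, the triangle $K_a$ is therefore farther from $\lambda C$ than every needle.
\end{proof}

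\begin{remark}\rm
The example explains the form of $L_n$. The translation $-py_1$ gains $s\delta$. The two points cost $b\delta$ in Step 2, and $b$ is taken of order $\sqrt{\log s}$ so that the last term in \eqref{tails} does not cancel the gain. The quotient $s/b$ is of order $L_n$. In particular the factor $L_n/n$ in \eqref{goal} has the best possible order.
\end{remark}

\subsection{The farthest convex set in the plane}\label{plane}

\begin{theorem}\label{t2}
If $C\in\A_2$ and $0<\lambda<23/18$, every set of $\A_2$ farthest from $\lambda C$ for $d_2$ is a needle. If $C\in\A_2$ is an equilateral triangle and $\lambda\ge3.6$, then $-C$ is strictly farther from $\lambda C$ than every needle.
\end{theorem}

\begin{proof}
Rescale so that the sets have perimeter $2\pi$, and use the inner product of $L^2(d\vartheta/2\pi)$. The map $K\mapsto(h_K''+h_K)\,d\vartheta/2\pi$ identifies $\A_2$ with the probability measures on the unit circle with barycentre $0$. If $m_k$ denotes the $k$th complex moment of this measure, then
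\[
\langle h_K,h_C\rangle=1+2\operatorname{Re}\sum_{k\ge2}\frac{m_k(K)\overline{m_k(C)}}{(k^2-1)^2}.
\]
For a needle, $|m_k|$ is $1$ for even $k$ and $0$ for odd $k$. The quantity \eqref{basic} has the sign of $2\lambda A-B$, where
\[
A=\min_\Sigma\langle h_\Sigma,h_C\rangle-\langle h_K,h_C\rangle,\qquad B=\langle h_\Sigma,h_\Sigma\rangle-\langle h_K,h_K\rangle .
\]

By strict convexity a farthest set corresponds to an extreme measure, which has at most three atoms. It is thus a needle or a triangle, as in \cite[Theorem 2.3]{HH}. Let $K$ be a triangle, with atoms $z_1,z_2,z_3$ having elementary symmetric functions $e_1,e_2,e_3$. Put $\tau=1-|m_2|^2>0$. We have
\[
m_{k+3}=e_1m_{k+2}-e_2m_{k+1}+e_3m_k,\qquad m_0=1,\quad m_{\pm1}=0,\quad e_2=\bar e_1e_3 .
\]
These give $m_2=-e_2$ and $|m_3|=\tau$. The odd moments satisfy the recurrence with characteristic roots $z_i^2$, so
\[
\sum_{j\ge0}m_{2j+3}x^j=\frac{m_3}{\prod_i(1-z_i^2x)}.
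\]
Comparison with $(1-x)^{-3}$ gives $|m_k|\le\tau(k^2-1)/8$ for odd $k\ge3$. Consequently
\[
2\sum_{k\ge3\text{ odd}}\frac{|m_k|}{(k^2-1)^2}\le\frac\tau{16}.
\]
The even part of $h_K$ is an average of support functions of needles, so $A\le\tau/16$. Keeping only $k=2$ among the even terms gives $B\ge2\tau/9-\tau/16$. Hence $2\lambda A<B$ for $\lambda<23/18$.

Now let $C$ be equilateral, rotated so that $m_k(C)$ is $1$ when $3$ divides $k$ and $0$ otherwise. For $K=-C$,
\[
A\ge\sum_{j\text{ odd}}\frac2{(9j^2-1)^2}-\sum_{j\text{ even}}\frac4{(9j^2-1)^2}
\ge\frac1{32}+\frac1{3200}-\frac4{35^2}\cdot\frac{\pi^4}{90}>0.028,
\]
the sums being over $j\ge1$. On the other hand $B\le\pi^2/8-1-1/32-2/35^2<0.201$. So $2\lambda A>B$ for $\lambda\ge3.6$.
\end{proof}

\begin{remark}\rm
The case $\lambda=1$ is the needle statement of \cite[Theorem 3.5]{HH}, and the proof above is independent of theirs. The argument in the arXiv version of that paper deduces that $\int(h_K-h_C)h_K$ vanishes whenever a triangle $K$ is critical among triangles. That step needs correction, since it fails when $C$ is the disc and $K$ is equilateral. Theorem \ref{t2} confirms that the farthest set is nevertheless a needle.
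\end{remark}

\end{document}
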